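# Searching for rare failures under a Kriging model: exact asymptotic cost of first designs, probability estimation and quantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walter's Moving Particles method predicts that of order $\log(1/p)$ calls to a limit-state function $g$ reach a failure domain $\{g>q\}$ of probability $p$, and that of order $\log^2(1/p)$ calls estimate $p$. We determine what the best sequential algorithm achieves on average when $g$ is drawn from a Kriging model. The dimension $d$ is fixed, the input is standard Gaussian, $g$ is a centred stationary Gaussian field with Gaussian or Matérn ($\nu>2$) covariance, and $q\to\infty$.

Let $B$ be the typical distance from the origin to the failure domain, which has the order of $\sqrt{\log(1/p)}$. Let $r$ be the distance at which the correlation equals $1/q$. For success probability tending to one, we prove that (1) the optimal expected number of calls to find a failing point is asymptotic to $(B/r)^d$; and (2) the optimal expected number to estimate $p$ is asymptotic to $\theta_d(B/r)^d$, where $\theta_d$ is the sphere covering density. A similar result holds for quantiles. In this model the order $\log(1/p)$ can be improved for $d\le2$ and is unattainable for $d\ge3$. The order $\log^2(1/p)$ can be improved for $d\le4$ and is unattainable for $d\ge5$.

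**Keywords:** Rare event simulation; Kriging; Design of Experiments; lower bounds; sphere coverings

## 1. Introduction

**Context.** Let $X$ have the standard Gaussian law $\mu$ on $\mathbb R^d$. A function $g$ and a threshold $q$ define the failure domain $F=\{g>q\}$ and the failure probability $p=\mu(F)$. Evaluating $g$ is expensive, so the cost of a method is its number of calls to $g$.

**Splitting algorithms.** Building on Guyader, Hengartner and Matzner-Løber [2], Walter [1] showed that a particle moved by exact conditional sampling enters $F$ after a Poisson number of moves with mean $\log(1/p)$. If each move takes $T$ calls, estimating $p$ with coefficient of variation $\mathrm{cv}$ costs about

$$T\log^2(1/p)/\mathrm{cv}^2. \tag{1}$$

He also proposed moving the particles on a Kriging surrogate. The predicted size of a first Design of Experiments (DoE) containing $N_{\rm fail}$ failing points is then

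$$d+1+N_{\rm fail}\log(1/p). \tag{2}$$

Formula (2) is supported in [1] by experiments. Since Kriging treats $g$ as a Gaussian random field, we ask how far (1) and (2) can be improved when that model is correct.

**Meta-model based algorithms.** Many sequential Kriging strategies are available for reliability [3, 4], and some are known to be consistent [5]. Optimal worst-case rates are known on a cube, for failure probabilities of Lipschitz functions [6] and for level sets of smooth functions [7]. The closest average-case work is that of Wüthrich, Schölkopf and Krause [8]. They bound the largest value of a Gaussian process that can be found in a large domain, with a matching lower bound when the values are independent. Adler, Blanchet and Liu [9] treat a different task, that of estimating the probability that the field has an excursion at all.

Counting correlation lengths suggests a cost of $(\log 1/p)^{d/2}$, up to smaller factors. We know of no earlier result giving the optimal order, or the constant, for arbitrary sequential designs in this limit.

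**Main results.** For the two families of covariances in Section 2.1, in fixed dimension and as $q\to\infty$, we obtain the following optimal expected costs. Here $n_*=(B/r)^d$ is defined in (5), and each task must be completed with probability tending to one.

| Task | Optimal expected number of calls |
|---|---|
| Find a fixed number $N_{\rm fail}$ of separated failing points | $(1+o(1))\,N_{\rm fail}\,n_*$ |
| Estimate $p$, or only $\log p$, with vanishing relative error | $(1+o(1))\,\theta_d\,n_*$ |
| Estimate an extreme quantile to within $o(1)$ times its prior spread | $(1+o(1))\,\theta_d\,n_*$ |

The lower bounds cover all adaptive randomised algorithms, even when each call also returns the gradient. The matching algorithms use function values only.

The main difficulty comes from the Gaussian covariance. Its sample paths are analytic, so a cluster of evaluations can predict the field arbitrarily far away [12]. Theorem 1 shows that this extrapolation does not pay. However $n$ points are placed, the region about which they carry information fits into $(1+o(1))n$ balls, each asymptotically no larger than the ball informed by one isolated point.

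Three ingredients have clear antecedents. Screening followed by refinement is standard in adaptive sensing [11]. Covering designs were linked to weakly correlated Kriging models by Johnson, Moore and Ylvisaker [10]. The trace count in the proof of Theorem 1 is in the spirit of Landau's density argument [13]. All proofs are in the appendix.

## 2. Looking for the failure domain

### 2.1. Setting

Fix $d\ge1$ and $\ell>0$. Let $g$ be a centred Gaussian field on $\mathbb R^d$ with covariance $k(|x-y|)$, where

$$k(t)=e^{-t^2/2\ell^2}\qquad\text{or}\qquad k(t)=\frac{2^{1-\nu}}{\Gamma(\nu)}(t/\ell)^\nu K_\nu(t/\ell),\quad \nu>2.$$

These are the Gaussian and Matérn covariances. In both cases $k$ is decreasing and $g$ has $C^2$ paths. The failure probability $p=\mu(g>q)$ is now a random variable.

An *algorithm* knows $k$ and $q$. It chooses each evaluation point, and decides when to stop, as a measurable function of the earlier answers and an independent seed. We write $N$ for its number of calls and $\mathcal F_n$ for its information after $n$ calls. In all lower bounds a call at $x$ returns $g(x)$ and $\nabla g(x)$. The symbols $\mathrm P$ and $\mathrm E$ refer to $g$ and the seed. Limits are taken as $q\to\infty$, and constants $C,c_0>0$ depend only on parameters that are held fixed.

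A *cell* is a closed unit cube with integer vertices. Put $M_c=\max_c g$, and call the cell $c$ *failing* if $M_c>q$. Let $\Psi(u)=\mathrm P[M_c>u]$. We use the following classical theorem [14, Theorem 7.1]: for every fixed cube $U$, as $u\to\infty$,

$$\mathrm P\big[\max_U g>u\big]\sim \operatorname{vol}(U)\,(2\pi)^{-(d+1)/2}\,|k''(0)|^{d/2}\,u^{d-1}e^{-u^2/2}. \tag{3}$$

It implies

$$\frac{\Psi(q+t/q)}{\Psi(q)}\to e^{-t}\ \text{ locally uniformly in }t,\qquad \Psi(q-t)\le Ce^{qt}\,\Psi(q)\ \text{ for all }t\ge0. \tag{4}$$

For the inequality, use (3) when $t\le q/2$ and $\Psi\le1$ otherwise.

Let $\mathcal B(x,s)$ denote an open ball and $\omega_d$ the volume of the unit ball. Define $B$, $r$ and $n_*$ by

$$\omega_dB^d\,\Psi(q)=1,\qquad k(r)=\frac1q,\qquad n_*=\Big(\frac Br\Big)^d. \tag{5}$$

Then $\log B\sim q^2/2d$. For the Gaussian covariance $r=\ell\sqrt{2\log q}$, and for the Matérn covariance $r\sim\ell\log q$. With $\gamma=2$ and $\gamma=1$ respectively, every fixed $a>0$ satisfies

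$$k(ar)=q^{-a^\gamma+o(1)}. \tag{6}$$

Finally, $\theta_d$ denotes the covering density of the ball [15]. The least number of unit balls covering a ball of radius $s$ is $(\theta_d+o(1))s^d$ as $s\to\infty$. There are periodic coverings of $\mathbb R^d$ with density arbitrarily close to $\theta_d$.

### 2.2. Location of the failure domain

Call a cell *regular* if $|M_c-q|>q^{-2}$ and if $|\nabla g|$ and $\|\nabla^2g\|$ are at most $q^2$ within distance $1$ of the cell. The next lemma is standard extreme value theory, in the form that we need.

**Lemma 1.** *Let $\mathcal C$ be a deterministic family of cells with $|\mathcal C|\Psi(q)\to t<\infty$, and let $K$ be its number of failing cells. Then $K$ converges in law to a Poisson variable of mean $t$, and $\mathrm EK^2=O(1)$. With probability tending to one, all cells of $\mathcal C$ are regular and no two failing cells of $\mathcal C$ are within distance $q$.*

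**Corollary 1.** *Let $\beta=\operatorname{dist}(0,F)$. Then $(\beta/B)^d$ converges in law to a standard exponential variable. With probability tending to one,*

$$c_0\,q^{-4d}e^{-(\beta+\sqrt d+1)^2/2}\le p\le C\beta^de^{-\beta^2/2}. \tag{7}$$

*In particular, $2\log(1/p)/\beta^2\to1$ in probability.*

Thus $\log(1/p)$ has the order of $B^2$, and $n_*=(\log 1/p)^{d/2+o(1)}$ in probability.

### 2.3. What a design reveals

Let $\mathcal H$ be the reproducing kernel Hilbert space of the covariance. For a finite design $S$, let $W_S\subset\mathcal H$ be spanned by the representers of the values and gradients at the points of $S$. For an orthonormal basis $(e_i)$ of $W_S$, put

$$w_S(x)=\sum_{|\alpha|\le d}\sum_i\big(\partial^\alpha e_i(x)\big)^2\quad(x\notin S),\qquad w_S(x)=\infty\quad(x\in S).$$

The term $\alpha=0$ is the part of the variance of $g(x)$ that the design explains. The function $w_S$ does not depend on the basis, and it increases with $S$.

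**Theorem 1 (Reach of a design).** *For each $\delta\in(0,1]$ there is $R_0=R_0(\delta,d,k)$ with the following property. For every $R\ge R_0$ and every finite $S\subset\mathbb R^d$, there is a set $Z\subset\mathbb R^d$ such that $|Z|\le(1+\delta)|S|$ and*

$$w_S(x)\le k(R)^2\qquad\text{whenever }\operatorname{dist}(x,Z)\ge(1+\delta)R.$$

The constant $R_0$ depends neither on the number of design points nor on their spacing. For the Gaussian covariance, the centres $Z$ need not be design points.

**Remark 1.** The theorem fails for general linear measurements. The normalised sum of $g$ over $m$ distant points is a single measurement, and it explains a fraction close to $1/m$ of the variance at all $m$ places.

Write $w_S(c)=\sup_{x\in c}w_S(x)$. Taking $\delta=1$ shows that, for each $R\ge R_0$, at most $C|S|R^d$ cells have $w_S(c)>k(R)^2$. Summing over integers $R$ gives

$$\sum_c\min(1,w_S(c))\le C|S|. \tag{8}$$

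Now fix $\delta\in(0,1/2)$ and an algorithm with $\mathrm EN<\infty$. Let $S_n$ be its design after $n$ calls. A cell is *exposed* at time $n$ if

$$w_{S_n}(c)>\eta:=k((1+\delta)r)^2.$$

For large $q$, (6) gives $q^2\eta\le q^{-\delta}$, and Theorem 1 shows that

$$\text{the cells exposed at time }N\text{ lie in a union of at most }(1+\delta)N\text{ balls of radius }(1+3\delta)r. \tag{9}$$

Let $\tau_c$ be the last time $n\le N$ at which $c$ is not exposed. This is a stopping time, because the next evaluation point and the decision to stop are both $\mathcal F_n$-measurable. Put

$$L_c=\mathrm P[M_c>q\mid\mathcal F_{\tau_c}]\,/\,\Psi(q).$$

**Lemma 2.** *For $q\ge q_0(\delta,d,k)$ and every algorithm with $\mathrm EN<\infty$,*

$$\sum_c\mathrm E\big(|L_c-1|-\delta\big)_+\le \mathrm EN/q.$$

So the algorithm cannot single out promising cells before it exposes them.

### 2.4. Screening

A peak of height $q$ raises the field by about $qk(t)$ at distance $t$. One call can therefore detect it from a distance almost equal to $r$.

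Fix $\delta\in(0,1/2)$ and put $\rho=(1-\delta)r$. Let $\mathcal C$ be as in Lemma 1. Attach to each $c\in\mathcal C$ a deterministic *probe* $z(c)$ within distance $\rho$ of every point of $c$. Many cells can share a probe.

**Algorithm 1 (Inspection of a cell $c$).**
- Evaluate $g(z(c))$, unless this value is already known.
- If $g(z(c))\le q^{\delta/2}$, return $\widehat M_c=-\infty$.
- Otherwise evaluate $g$ on a grid of $c$ with mesh $1/\lceil q^{5}\rceil$, and return the largest value $\widehat M_c$.

**Lemma 3.** *If all cells of $\mathcal C$ are inspected, the expected number of grid evaluations is $o(n_*)$. With probability tending to one, every failing cell of $\mathcal C$ satisfies $\widehat M_c\ge M_c-q^{-2}>q$.*

To first order, the cost of screening is therefore the number of probes.

## 3. Application to first Designs of Experiments

### 3.1. Description of the design

Fix an integer $N_{\rm fail}\ge1$. An algorithm *succeeds* if it evaluates $N_{\rm fail}$ points of $F$, no two of which lie in the same cell. Some separation must be required, since one failing point yields arbitrarily many nearby ones.

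**Algorithm 2 (First design, with parameters $\delta$ and $A$).**
- Take as probes $\lceil An_*\rceil$ points of the lattice $3r\mathbb Z^d$, in order of increasing norm.
- Attach to each probe $z$ the cells contained in $\mathcal B(z,\rho)$.
- Inspect these cells probe by probe. Stop when $N_{\rm fail}$ cells have $\widehat M_c>q$, or when no probe remains.

### 3.2. Optimal number of calls

**Theorem 2.** *In the setting of Section 2.1, as $q\to\infty$:*

*(a) Uniformly over all algorithms,*

$$\mathrm P[\text{success}]\le(1+o(1))\,\frac{\mathrm EN}{N_{\rm fail}\,n_*}.$$

*(b) If $\delta\to0$ and $A\to\infty$ slowly enough, Algorithm 2 succeeds with probability tending to one, and $\mathrm EN\sim N_{\rm fail}\,n_*$.*

### 3.3. Comparison with Moving Particles

**Corollary 2.** *Let $0<a<d/2$. For every algorithm, the probability of evaluating a failing point within the first $(\log 1/p)^a$ calls tends to zero. If $d\le2$, the algorithm of Theorem 2(b) has $N/\log(1/p)\to0$ in probability.*

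In this model, then, formula (2) can be improved in dimensions $1$ and $2$. From dimension $3$ on, no algorithm attains it, even up to a constant factor.

## 4. Application to probability estimation

### 4.1. Description of the estimator

Any failing point will do for a first design, so Algorithm 2 can leave gaps between its balls. By (7), however, $p$ is governed by the part of $F$ nearest to the origin. To find that part, the balls must cover space.

**Algorithm 3 (Probability estimator, with parameters $\delta$ and $A$).**
- Fix a periodic covering by unit balls with density at most $\theta_d+\delta$, and dilate it by $\rho-\sqrt d$. Its centres are the probes.
- Let $\mathcal C$ consist of the cells meeting $\mathcal B(0,AB)$. Attach each one to the centre of a covering ball that meets it.
- Inspect the cells of $\mathcal C$ by increasing distance from the origin. If the first cell with $\widehat M_c>q$ is at distance $D$, stop after distance $D'=D+2\sqrt d+2$.
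- In each inspected cell with $\widehat M_c>q$, evaluate $g$ on a grid of mesh $1/\lceil B^{3/4}\rceil$ and form the piecewise multilinear interpolant $\widehat g$.
- Return the $\mu$-measure $\widehat p$ of the set $\{\widehat g>q\}$ within these cells. If there is no such cell, return $1$.

### 4.2. Optimal number of calls

The lower bound comes from the cost of declaring a ball safe.

**Proposition 1.** *Fix $A>0$. Suppose that an algorithm outputs a radius $D\in[0,AB]$ with $\mathrm P[F\cap\mathcal B(0,D)\ne\emptyset]\to0$. Then*

$$\mathrm EN\ge\theta_d\,\mathrm E\big[(D/r)^d\big]-o(n_*).$$

**Theorem 3.** *In the setting of Section 2.1, as $q\to\infty$:*

*(a) Every algorithm whose output $\widehat p\in(0,1]$ satisfies $\log\widehat p/\log p\to1$ in probability has $\mathrm EN\ge(\theta_d-o(1))\,n_*$.*

*(b) If $\delta\to0$ and $A\to\infty$ slowly enough, Algorithm 3 satisfies $\widehat p/p\to1$ in probability, and $\mathrm EN\sim\theta_d\,n_*$.*

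To first order, estimating $p$ costs no more than estimating its logarithm.

### 4.3. Comparison with Moving Particles

**Corollary 3.** *Let $0<a<d/2$. No algorithm satisfies both $\log\widehat p/\log p\to1$ in probability and $\mathrm P[N\le(\log 1/p)^a]\to1$. If $d\le4$, the algorithm of Theorem 3(b) has $N/\log^2(1/p)\to0$ in probability.*

For fixed $T$ and $\mathrm{cv}$, the order in (1) can thus be improved in this model when $d\le4$, and it cannot be attained when $d\ge5$. This does not conflict with the theorems of [1], which count exact conditional samples. It shows that such samples cannot always be produced with a bounded number of calls.

## 5. Application to quantile estimation

Here $p\to0$ is given, and the target is the random quantile

$$Q=\inf\{y:\mu(g>y)\le p\}.$$

Put $B=\sqrt{2\log(1/p)}$, and use (5) to define a deterministic level $q$, together with $r$ and $n_*$.

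**Theorem 4.** *For the fields of Section 2.1, as $p\to0$, the variable $q(Q-q)$ converges in law to the standard Gumbel distribution. Every algorithm whose output satisfies $q(\widehat Q-Q)\to0$ in probability has*

$$\mathrm EN\ge(\theta_d-o(1))\left(\frac{\sqrt{2\log(1/p)}}{r}\right)^d.$$

*Some algorithm with this accuracy attains the bound asymptotically.*

An error of order $1/q$ is therefore available with no calls at all. An error of smaller order requires covering the ball of radius $\sqrt{2\log(1/p)}$.

## 6. Examples

### 6.1. Explicit costs

Put $c_d=\sqrt{2\pi}\,\Gamma(1+d/2)$ and $\log_3=\log\log\log$. Substituting (3) into (5) gives the following equivalents of $n_*$.

| Covariance | Given $q$ (Theorems 2 and 3) | Given $p$ (Theorem 4) |
|---|---|---|
| Gaussian | $\dfrac{c_d\,e^{q^2/2}}{q^{d-1}(\log q)^{d/2}}$ | $\left(\dfrac{2\log(1/p)}{\ell^2\log_3(1/p)}\right)^{d/2}$ |
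| Matérn | $\dfrac{c_d\,(4\nu-4)^{d/2}e^{q^2/2}}{q^{d-1}(\log q)^{d}}$ | $\left(\dfrac{8\log(1/p)}{\ell^2(\log_3(1/p))^2}\right)^{d/2}$ |

In the plane the hexagonal covering is optimal and $\theta_2=2\pi/\sqrt{27}$. Estimating $p$ then asymptotically costs about $21\%$ more than finding one failing point.

### 6.2. Rapidly varying functions

The search for one failing point is invariant under dilation. For $N_{\rm fail}=1$, the optimal cost in Theorem 2 is therefore unchanged if $\ell$ depends on $q$.

For fixed $q$, the variance of $p$ tends to zero as $\ell\to0$, by dominated convergence. If $\ell$ decreases fast enough with $q$, then $p$ is asymptotic in probability to $\bar p=\mathrm P[g(0)>q]$. For the Gaussian covariance, the optimal cost becomes

$$n_*\sim\frac{\Gamma(1+d/2)}{\bar p\,\big(\log(1/\bar p)\,\log\log(1/\bar p)\big)^{d/2}}.$$

In this regime the best design improves on naive Monte-Carlo by only a polylogarithmic factor.

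### 6.3. Perspectives

The results are asymptotic in fixed dimension. Since $r$ grows very slowly, the constants should not be read as predictions at practical values of $p$. Stationarity also matters: a trend pointing towards the failure domain may make the search much cheaper, as the experiments in [1] suggest. Covariances with polynomial decay remain open. For them $r$ is a power of $q$, and weak signals from several probes could be combined.

## Appendix

### Proof of Lemma 1

By the Borell–TIS inequality, a cell violates the derivative bounds with probability at most $e^{-c_0q^4}$. By (4), $\mathrm P[|M_c-q|\le q^{-2}]=o(\Psi(q))$. A union bound gives regularity.

Put $u=q-q^{-2}$ and $\pi(c,c')=\mathrm P[M_c>u,\ M_{c'}>u]$. Two distinct cells that touch lie in a cube $U$ made of $2^d$ cells. By (3),

$$\pi(c,c')\le2^d\Psi(u)-\mathrm P\big[\max_Ug>u\big]=o(\Psi(q)).$$

If the cells do not touch, then $g(x)+g(x')$ has variance at most $2+2k(1)<4$ on $c\times c'$. Borell–TIS then gives $\pi(c,c')\le e^{-c_0q^2}\Psi(q)$. Hence

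$$\sum_{c\ne c'\in\mathcal C,\ \operatorname{dist}(c,c')\le5q^3}\pi(c,c')\longrightarrow0. \tag{10}$$

This proves the separation statement.

Represent $g$ as the convolution of white noise with a function $\varphi$ whose Fourier transform is proportional to the square root of the spectral density. The function $\varphi$ is a Gaussian or a Bessel kernel. It is smooth away from the origin, and all its derivatives decay at least exponentially. Cut $\varphi$ off smoothly between radii $q^3$ and $2q^3$, and let $g_1$ be the resulting field. The Sobolev and Markov inequalities give

$$\mathrm P\big[\max_c|g-g_1|>q^{-2}\big]\le e^{-c_0q^3}. \tag{11}$$

The restrictions of $g_1$ to sets more than $4q^3$ apart are independent.

By (4) and (11), the event $A_c=\{\max_cg_1>q\}$ differs from $\{M_c>q\}$ by an event of probability $o(\Psi(q))$. So $K=\sum_{c\in\mathcal C}\mathbf 1_{A_c}$ with probability tending to one.

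The Chen–Stein theorem [16, Theorem 1] bounds the total variation distance from this sum to the Poisson law of the same mean by $2(b_1+b_2)$. Here $b_1=\sum\mathrm P[A_c]\mathrm P[A_{c'}]$ over pairs within distance $5q^3$, and $b_2=\sum\mathrm P[A_c\cap A_{c'}]$ over distinct such pairs. We have $b_1\le Cq^{3d}\Psi(q)\to0$, and $b_2\to0$ by (10) and (11).

Finally, for cells more than $5q^3$ apart, independence, (4) and (11) give $\mathrm P[M_c>q,\ M_{c'}>q]\le C\Psi(q)^2$. Together with (10), this bounds $\mathrm EK^2$. ∎

### Proof of Corollary 1

The ball $\mathcal B(0,tB)$ contains, and is contained in, unions of $(1+o(1))t^d/\Psi(q)$ cells. Lemma 1 gives $\mathrm P[\beta>tB]\to e^{-t^d}$.

The upper bound in (7) follows from $p\le\mu(|x|\ge\beta)$. For the lower bound, note that some failing cell contains a point of norm $\beta$. By Lemma 1 and the tightness of $\beta/B$, this cell is regular with probability tending to one. The ball of radius $q^{-4}$ around its maximiser then lies in $F\cap\mathcal B(0,\beta+\sqrt d+1)$.

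The last assertion follows from (7), because $\log B\sim q^2/2d$. ∎

### Proof of Theorem 1

We take $\ell=1$. Rescaling changes $w_S$ by at most a constant factor, which the estimates below absorb.

Let $x\notin S$ and $|\alpha|\le d$. Suppose that $u\in\mathcal H$ has the same values and gradients on $S$ as the function $y\mapsto\partial_x^\alpha k(|x-y|)$. Then $\partial^\alpha f(x)=\langle f,u\rangle_{\mathcal H}$ for each representer $f$ spanning $W_S$, and hence for all $f\in W_S$. Bessel's inequality gives

$$\sum_i\big(\partial^\alpha e_i(x)\big)^2\le\|u\|_{\mathcal H}^2. \tag{12}$$

It suffices to construct such a function $u$ with small norm.

**Matérn covariance.** Here $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. Take $Z=S$. Multiply $\partial_x^\alpha k(|x-y|)$ by a smooth cut-off that vanishes for $|y-x|\le(1+\delta)R-2$ and equals one for $|y-x|\ge(1+\delta)R-1$. Each derivative of $k$ is $O(t^Ce^{-t})$ at infinity, so the product $u$ satisfies $\|u\|_{\mathcal H}\le CR^Ce^{-(1+\delta)R}$. Since $k(R)\ge c_0e^{-R}$, the result follows.

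**Gaussian covariance.** Cut-offs are not available, so we build an entire function to take their place.

For $a>0$, let $\mathcal A_a$ be the Fock space of entire functions on $\mathbb C^d$, with norm

$$\|f\|_a^2=(a/\pi)^d\int_{\mathbb C^d}|f(z)|^2e^{-a|z|^2}\,dz.$$

Its normalised reproducing kernels $\kappa_w(z)=e^{a z\cdot\bar w-a|w|^2/2}$ satisfy

$$\langle f,\kappa_w\rangle=f(w)e^{-a|w|^2/2},\qquad |\langle\kappa_w,\kappa_{w'}\rangle|=e^{-a|w-w'|^2/2}.$$

For real $v$, the map $f(z)\mapsto f(z+v)e^{-av\cdot z-a|v|^2/2}$ is unitary and sends $\kappa_w$ to a unimodular multiple of $\kappa_{w-v}$. The space $\mathcal H$ consists of the functions $e^{-|y|^2/2}f(y)$ with $f\in\mathcal A_1$, and the norm of such a function is $\|f\|_1$.

*Step 1: the centres.* Put $\varepsilon=\delta/3$. Choose $a=a(\delta,d)$ so large that the Gram matrix of the $\kappa_w$ over any $\varepsilon$-separated subset of $\mathbb C^d$ has norm at most $1+\varepsilon$. This is possible because the off-diagonal absolute row sums tend to zero uniformly as $a\to\infty$.

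Let $P$ be the orthogonal projection in $\mathcal A_a$ onto the span of $\{\kappa_{s/R}:s\in S\}$. Define

$$\Sigma=\{w\in\mathbb C^d:\|P\kappa_w\|_a^2\ge1-\varepsilon\}.$$

This set contains $S/R$. If $w_1,\dots,w_m\in\Sigma$ are $\varepsilon$-separated, then

$$m(1-\varepsilon)\le\operatorname{tr}\Big(P\sum_j\kappa_{w_j}\kappa_{w_j}^*\Big)\le(1+\varepsilon)|S|,$$

so $m\le(1+\delta)|S|$. Take a maximal such family and set $Z=\{R\operatorname{Re}w_j\}$.

Suppose that $\operatorname{dist}(x,Z)\ge(1+\delta)R$. Every point of $\Sigma$ is within $\varepsilon$ of some $w_j$, so it is at distance at least $1+2\varepsilon$ from $x/R$. After a translation we may assume that $x=0$. The closed complex ball $O$ of radius $b=1+\varepsilon$ about the origin then misses $\Sigma$. In particular, $x\notin S$.

*Step 2: a Bézout identity with uniform bounds.* For $w\in O$, the function $(I-P)\kappa_w$ has norm at most one and vanishes on $S/R$. Its value at $w$ is

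$$e^{a|w|^2/2}\,\|(I-P)\kappa_w\|_a^2\ge\varepsilon.$$

The unit ball of $\mathcal A_a$ is equicontinuous on $O$. Letting $w$ run through a fixed fine net of $O$, we obtain functions $\psi_1,\dots,\psi_J$, with $J=J(\delta,d)$, that vanish on $S/R$ and satisfy

$$\|\psi_j\|_a\le1,\qquad \max_j|\psi_j|\ge\varepsilon/2\ \text{ on }O. \tag{13}$$

Consider the algebra of functions continuous on $O$ and holomorphic in its interior. Its maximal ideals are given by the points of $O$ [17, Chapter III]. So for every tuple satisfying (13), the algebra contains functions $h_j$ with

$$\sum_j\psi_j^2h_j=1\quad\text{on }O.$$

The $h_j$ can be chosen with $|h_j|\le C$, where $C$ depends only on $\delta$ and $d$. Indeed, by Montel's theorem and Fatou's lemma, the tuples satisfying (13) form a compact set for uniform convergence on $O$. A solution $(h_j)$ for one tuple gives uniformly bounded solutions $h_j/\sum_i\tilde\psi_i^2h_i$ for all tuples $(\tilde\psi_i)$ in a neighbourhood of it. Finitely many such neighbourhoods cover the compact set.

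*Step 3: the interpolant.* Let $n=\lceil b^2R^2\rceil$, and let $h_j^{<n}$ be the Taylor polynomial of $h_j$ at the origin of degree $n-1$. Define the entire function

$$\Phi=1-\sum_j\psi_j^2\,h_j^{<n}.$$

On $S/R$ we have $\Phi=1$ and $\nabla\Phi=0$. At the origin, $\Phi$ vanishes to order at least $n$.

By Cauchy's estimate, the homogeneous part of $h_j$ of degree $i$ is bounded by $C(|z|/b)^i$. Also $|\psi_j(z)|^2\le e^{a|z|^2}$. Hence, for $|z|\ge b$,

$$|\Phi(z)|\le Cn\,(|z|/b)^n\,e^{a|z|^2}.$$

The Schwarz lemma extends this bound to $|z|<b$, with a larger constant.

Write $\partial_x^\alpha k(|x-y|)\big|_{x=0}=e^{-|y|^2/2}H_\alpha(y)$, where $H_\alpha$ is a polynomial of degree at most $d$. The function

$$u(y)=e^{-|y|^2/2}H_\alpha(y)\,\Phi(y/R)$$

has the required values and gradients on $S$. For $R^2\ge4a$,

$$\begin{aligned}
\|u\|_{\mathcal H}^2&\le Cn^2(bR)^{-2n}\int_{\mathbb C^d}(1+|z|)^{2d}|z|^{2n}e^{-(1-2a/R^2)|z|^2}\,dz\\
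&\le Cn^2(bR)^{-2n}\,(n+2d)!\,(1-2a/R^2)^{-n-2d}\\
&\le CR^Ce^{-b^2R^2}.
\end{aligned}$$

The last line uses Stirling's formula and $n=b^2R^2+O(1)$. None of the constants depends on $S$. Since $b>1$, summing (12) over $\alpha$ gives $w_S(x)\le e^{-R^2}=k(R)^2$ for all large $R$. ∎

### Proof of Lemma 2

Orthonormalise the representers in the order in which they are queried, obtaining $e_1,e_2,\dots$. Those added by call $n$ are $\mathcal F_{n-1}$-measurable. By successive Gaussian conditioning, the posterior mean is $\sum_i\xi_ie_i$, where each $\xi_i$ is standard normal given the past. The residual is conditionally a centred Gaussian field with covariance $k(|x-y|)-\sum_ie_i(x)e_i(y)$. The same description holds at finite stopping times.

Fix $c$ and put $\tau=\tau_c$. Let $m$ be the posterior mean at time $\tau$, and let $w=w_{S_\tau}(c)\le\eta$. Write $\|\cdot\|$ for the norm of $H^d(c)$, so that $\max_c|f|\le C\|f\|$.

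*Step 1: the posterior mean is small.* Interpolate each $\xi_i$ by a Brownian motion on a unit time interval. Then $m$ is the terminal value of a continuous $H^d(c)$-valued martingale $(m_t)$. Its total quadratic variation is $\sum_i\|e_i\|^2\le w$. Hence $\mathrm E\|m\|^2\le\mathrm Ew$.

For $j\ge2$, Itô's formula and the submartingale property of $\|m_t\|^{2j-2}$ give

$$\mathrm E\|m\|^{2j}\le j(2j-1)\,\mathrm E\!\int\|m_t\|^{2j-2}\,d\langle m\rangle_t\le j(2j-1)\,\eta\,\mathrm E\|m\|^{2j-2}.$$

By induction, $\mathrm E\|m\|^{2j}\le(2j)!\,\eta^{j-1}\,\mathrm Ew$.

Put $Y=q\max_c|m|$. Fix $a>0$ with $e^{2a}<1+\delta$, and an integer $J$ with $\delta(J-1)\ge5$. For $y>a$ we have $e^y\le C\sum_{j\ge J}y^{2j}/(2j)!$. Since $q^2\eta\le q^{-\delta}$, it follows that for large $q$,

$$\mathrm E\big[e^Y\mathbf 1_{Y>a}\big]\le Cq^2(q^2\eta)^{J-1}\,\mathrm Ew\le q^{-2}\,\mathrm Ew. \tag{14}$$

*Step 2: comparison with the prior.* Condition on $\mathcal F_\tau$. Put $h=g-m$ and

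$$G(u)=\mathrm P\big[\max_ch>u\mid\mathcal F_\tau\big].$$

Let $m'=\sum_i\xi_i'e_i$, with the same functions $e_i$ and new independent standard normal coefficients. Conditionally, $h+m'$ has the prior law of $g$. Put $Y'=q\max_c|m'|$. Step 1 applies to $m'$ and gives $\mathrm E'[e^{Y'}\mathbf 1_{Y'>a}]\le q^{-2}$, where $\mathrm E'$ averages over the new coefficients.

Since $h$ and $m'$ are conditionally independent,

$$(1-q^{-2})\,G(u)\le\Psi(u-a/q)\qquad\text{for all }u. \tag{15}$$

By (4), it follows that $G(q-t)\le Ce^{qt}\Psi(q)$ for all $t\ge0$. In the other direction,

$$\Psi(q+2a/q)\le G(q+a/q)+\mathrm E'\big[G(q-Y'/q)\mathbf 1_{Y'>a}\big]\le G(q+a/q)+Cq^{-2}\Psi(q). \tag{16}$$

Now $G(q+Y/q)\le L_c\Psi(q)\le G(q-Y/q)$. Thus $L_c\le Ce^Y$ always. When $Y\le a$, equations (4), (15) and (16) give

$$e^{-2a}-o(1)\le L_c\le e^{2a}+o(1),$$

with deterministic error terms. For large $q$, therefore,

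$$(|L_c-1|-\delta)_+\le Ce^Y\mathbf 1_{Y>a}.$$

Finally, $w\le\min(1,w_{S_N}(c))$. Summing (14) over all cells and using (8) bounds the sum in the lemma by $Cq^{-2}\mathrm EN$, which is at most $\mathrm EN/q$ for large $q$. ∎

### Proof of Lemma 3

A probe exceeds $q^{\delta/2}$ with probability at most $e^{-q^\delta/2}$. The expected number of grid evaluations is therefore at most $C|\mathcal C|q^{5d}e^{-q^\delta/2}$. This is $o(n_*)$, because $|\mathcal C|=O(r^dn_*)$.

In a regular failing cell, some grid point $x$ has $g(x)\ge M_c-q^{-2}>q$. Given $g(x)$, with $g(x)>q$, the value $g(z(c))$ is normal with variance at most one. By (6), its mean is at least $qk(\rho)\ge2q^{\delta/2}$. The probability that some grid point exceeds $q$ while its probe does not exceed $q^{\delta/2}$ is thus at most

$$C|\mathcal C|\,q^{5d}\,\Psi(q)\,e^{-q^\delta/2}\longrightarrow0.$$

By Lemma 1, all cells are regular with probability tending to one. ∎

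### Proof of Theorem 2

(a) We may assume that $\mathrm EN<\infty$. A cell containing an evaluated point is exposed. Moreover, $c$ is exposed at time $N$ exactly when $\tau_c<N$, and this event belongs to $\mathcal F_{\tau_c}$. By Lemma 2 and (9),

$$\begin{aligned}
N_{\rm fail}\,\mathrm P[\text{success}]&\le\sum_c\mathrm P[\tau_c<N,\ M_c>q]=\Psi(q)\sum_c\mathrm E\big[L_c\mathbf 1_{\tau_c<N}\big]\\
&\le\Psi(q)\Big((1+\delta)^2(1+3\delta)^d\omega_dr^d+1/q\Big)\mathrm EN.
\end{aligned}$$

Since $\Psi(q)\omega_dr^d=1/n_*$ and $\delta$ is arbitrary, (a) follows.

(b) First fix $\delta$ and $A$. For $t\le A$, the first $\lfloor tn_*\rfloor$ probes carry $(1+o(1))\,t(1-\delta)^d/\Psi(q)$ distinct cells. By Lemmas 1 and 3, with probability tending to one the inspections identify exactly the failing cells, and these cells are more than $q$ apart.

Let $J$ be the number of probes used. For $t<A$,

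$$\mathrm P[J>tn_*]\to\mathrm P\big[\mathrm{Poisson}(t(1-\delta)^d)<N_{\rm fail}\big].$$

Integrating over $t\in[0,A]$ and adding the grid evaluations gives

$$\mathrm EN\le\big(N_{\rm fail}(1-\delta)^{-d}+o(1)\big)n_*.$$

The probability of not succeeding tends to $\mathrm P[\mathrm{Poisson}(A(1-\delta)^d)<N_{\rm fail}]$. A diagonal choice of $\delta\to0$ and $A\to\infty$ gives the upper bound. Part (a) then gives the equivalence. ∎

### Proof of Corollary 2

Choose $a'$ with $2a<a'<d$. By Corollary 1, $(\log 1/p)^a\le B^{a'}$ with probability tending to one. Also $B^{a'}=o(n_*)$. Apply Theorem 2(a), with $N_{\rm fail}=1$, to the algorithm stopped after $\lfloor B^{a'}\rfloor$ calls.

If $d\le2$, then $n_*=o(B^2)$, while $B^2/\log(1/p)$ is tight. Markov's inequality gives the second assertion. ∎

### Proof of Proposition 1

We may assume that $\mathrm EN\le\theta_dA^dn_*$, since otherwise there is nothing to prove. Fix $\delta\in(0,1/2)$. Let $\mathcal U$ be the family of cells contained in $\mathcal B(0,D)$ that are not exposed at time $N$.

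*Step 1: few cells remain unexposed.* The event $\{c\in\mathcal U\}$ belongs to $\mathcal F_N$ and implies $\tau_c=N$. It therefore belongs to $\mathcal F_{\tau_c}$. By Lemma 2,

$$\mathrm E\,\#\{c\in\mathcal U:M_c>q\}=\Psi(q)\sum_c\mathrm E\big[L_c\mathbf 1_{c\in\mathcal U}\big]\ge(1-\delta)\Psi(q)\,\mathrm E|\mathcal U|-o(1).$$

Let $K$ count the failing cells contained in $\mathcal B(0,AB)$. By the Cauchy–Schwarz inequality and Lemma 1, the left side is at most

$$(\mathrm EK^2)^{1/2}\,\mathrm P[F\cap\mathcal B(0,D)\ne\emptyset]^{1/2}\longrightarrow0.$$

Hence $\mathrm E|\mathcal U|=o(B^d)$.

*Step 2: completion to a covering.* Let $Z$ be the set of centres in (9). Among the points of $\mathcal B(0,D-r)$ at distance more than $(1+4\delta)r$ from $Z$, choose a maximal $r$-separated set $Z'$. If $D\le r$, take $Z'$ empty.

The balls of radius $\delta r/2$ around the points of $Z'$ are disjoint. For large $q$, every cell meeting one of them is unexposed and is contained in $\mathcal B(0,D)$. Comparing volumes gives $|Z'|\le C|\mathcal U|/r^d$.

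The closed balls of radius $(1+4\delta)r$ centred on $Z\cup Z'$ cover $\mathcal B(0,D-r)$. Uniformly in $D\le AB$, it follows that

$$(1+\delta)N+C|\mathcal U|/r^d\ge\theta_d(1+4\delta)^{-d}(D/r)^d-o(n_*).$$

Take expectations, apply Step 1, and let $\delta\to0$. ∎

### Proof of Theorem 3

(a) Fix $\varepsilon\in(0,1)$ and $A>0$, and put

$$D=\min\Big((1-\varepsilon)\sqrt{2\log(1/\widehat p)},\ AB\Big).$$

By Corollary 1, $D<\beta$ with probability tending to one. Moreover, $(D/B)^d$ converges in law to $\min((1-\varepsilon)^d\mathcal E,A^d)$, where $\mathcal E$ is standard exponential. Proposition 1 and bounded convergence give

$$\liminf\mathrm EN/n_*\ge\theta_d\,\mathrm E\min\big((1-\varepsilon)^d\mathcal E,\ A^d\big).$$

Let $\varepsilon\to0$ and $A\to\infty$.

(b) First fix $\delta$ and $A$. Consider the event on which the high-probability conclusions of Lemmas 1 and 3 hold, (7) holds, and $\beta<AB-2\sqrt d-2$. Its probability tends to $1-e^{-A^d}$. On this event $D\le\beta\le D+\sqrt d$, and every failing cell within distance $D'$ of the origin is refined.

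*Cost.* The number of probes is always $O(n_*)$. With probability tending to one, it is at most

$$(\theta_d+\delta)\big(\min(\beta,AB)/\rho\big)^d+o(n_*).$$

By Corollary 1 and bounded convergence, its expectation is at most $((\theta_d+\delta)(1-\delta)^{-d}+o(1))n_*$. The grids of Algorithm 1 cost $o(n_*)$ on average. The expected number of failing cells in $\mathcal C$ is bounded, so the final grids cost $O(B^{3d/4})=o(n_*)$ on average.

*Accuracy.* On regular cells the interpolation error is at most $\varepsilon_q:=Cq^2B^{-3/2}$. Let $\Delta$ be the set of points of the cells of $\mathcal C$ at which $|g-q|\le\varepsilon_q$. Then

$$|\widehat p-p|\le\mu(|x|\ge D')+\mu(\Delta).$$

Since $D'\ge\beta+\sqrt d+2$, (7) shows that the first term is $o(p)$ in probability.

For the second term, put $v=B^{-1/4}$. We claim that $|\nabla g|\ge v$ on $\Delta$ with probability tending to one. If this fails at a point of a regular cell, then the nearest point $y$ of $v\mathbb Z^d$ satisfies

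$$|\nabla g(y)|\le Cq^2v,\qquad |g(y)-q|\le\varepsilon_q+Cq^2v^2\le v.$$

The variables $g(y)$ and $\nabla g(y)$ are independent and nondegenerate. By a union bound, such a point $y$ exists with probability at most

$$CB^dv^{-d}\,(q^2v)^d\,v\,e^{-q^2/2}\le Cq^{2d}v\longrightarrow0.$$

This proves the claim.

Now take a maximal $1/B$-separated subset $\{y_i\}$ of $\Delta$. The closed balls $O_i$ of radius $1/B$ around these points cover $\Delta$ with bounded overlap. On $O_i$, the field differs from its affine approximation at $y_i$ by at most $q^2/B^2\le\varepsilon_q$. Thus $\Delta\cap O_i$ lies in a slab through $y_i$ of half-width $3\varepsilon_q/v=o(1/B)$, and $F$ contains the part of $O_i$ on one side of this slab.

Since $|y_i|\le AB+\sqrt d$, the density of $\mu$ varies by a bounded factor on $O_i$. Therefore $\mu(\Delta\cap O_i)=o(1)\,\mu(F\cap O_i)$, uniformly in $i$. Summing over $i$ gives $\mu(\Delta)=o(p)$.

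We have shown that $\limsup\mathrm P[|\widehat p/p-1|>\delta]\le e^{-A^d}$. A diagonal choice of $\delta$ and $A$, together with part (a), completes the proof. ∎

### Proof of Corollary 3

Suppose that an algorithm has both properties, and choose $a'$ with $2a<a'<d$. Stop the algorithm after $\lfloor B^{a'}\rfloor$ calls. By Corollary 1, this changes its output with probability tending to zero. The stopped algorithm has expected cost $o(n_*)$, which contradicts Theorem 3(a).

If $d\le4$, then $n_*=o(B^4)$, and we conclude as in Corollary 2. ∎

### Proof of Theorem 4

Write $M(s)=\max_{|x|\le s}g(x)$ and $q_t=q+t/q$. For fixed $s$ and $t$, Lemma 1 at level $q_t$, together with (4), gives

$$\mathrm P[M(B+s)\le q_t]\to\exp(-e^{-t}).$$

The variables $q(M(B+s)-q)$ are ordered in $s$ and have the same limit law. Hence $q(M(B+s)-M(B))\to0$ in probability for each fixed $s$.

For small $p$ we have $\mu(|x|>B+1)\le p$, so $Q\le M(B+1)$. With probability tending to one, $|\nabla g|\le q^2$ on $\mathcal B(0,B)$. On that event, $g\ge M(B-2)-q^{-2}$ on a ball of radius $q^{-4}$ whose measure is at least $c_0q^{-4d}e^{-(B-1)^2/2}>p$. Thus $Q\ge M(B-2)-q^{-2}$. It follows that

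$$q\,(Q-M(B))\to0\quad\text{in probability}, \tag{17}$$

which proves the Gumbel limit.

*Lower bound.* Fix $t>0$. Put $D=B$ if $\widehat Q\le q_{t-1}$, and $D=0$ otherwise. By (17) and the accuracy of $\widehat Q$, the probability that $g$ exceeds $q_t$ in $\mathcal B(0,D)$ tends to zero.

At level $q_t$, the two lengths defined in (5) are asymptotic to $e^{t/d}B$ and $r$. Proposition 1 at that level gives

$$\liminf\mathrm EN/n_*\ge\theta_d\exp(-e^{1-t}).$$

Let $t\to\infty$.

*Upper bound.* Fix $t>0$ and $\delta$. Inspect every cell meeting $\mathcal B(0,B)$, using Algorithm 1 at level $q_{-t}$ with probes placed as in Algorithm 3. Return the largest $\widehat M_c$, or $q$ if all of them equal $-\infty$. By Lemma 3, the expected cost is at most $((\theta_d+\delta)(1-\delta)^{-d}+o(1))n_*$.

With probability at least $1-\exp(-e^t)-o(1)$, we have $M(B)>q_{-t}$ and the conclusion of Lemma 3 holds. The output then lies between $M(B)-2q^{-2}$ and $M(B+\sqrt d)$. By (17), both bounds differ from $Q$ by $o(1/q)$ in probability. Letting $t\to\infty$ and $\delta\to0$ slowly enough completes the proof. ∎
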